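\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Sharp lower bounds for the Bellman functional of\\ linear distributed time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best lower bound for the Bellman functional on the unit ball of initial functions, in terms of $r=\|\varphi(0)\|$, is studied as $r\to0$. The systems are linear and stabilizable, with one concentrated delay and a continuous distributed kernel, and the weights are positive definite. The known bound is cubic. It is shown that no quadratic bound exists if any delay term is present, and that the exact order is $r^3$ if and only if the concentrated term is nonzero. For a purely distributed delay the answer depends on the kernel. The order is $r^{5/2}$ if the kernel is absolutely continuous and nonzero at the maximal delay, and in the scalar case the sharp constant then comes from Fuller's chattering problem. Over the H\"older kernels of order $s\in(0,1]$ the best exponent is $2+1/(1+s)$. Every exponent in $(2,3)$ is exact for some kernel, and for a Baire-generic continuous kernel no exponent below $3$ is valid. The proofs use an asymptotically exact reduction to an extremal problem that involves only the delay terms and the state weight.
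\end{abstract}

\section{Introduction}

The Dynamic Programming approach to the linear quadratic problem with state delay goes back to Krasovskii \cite{Krasovskii} and to Ross and Fl\"ugge-Lotz \cite{Ross69}. The general infinite horizon theory is given in \cite{DMM}. The Bellman functional $V$ was built from the Cauchy formula in \cite{Ortega20} for a concentrated delay, and by Ortega-Mart\'inez, Santos-S\'anchez, Rodr\'iguez-Guerrero and Mondi\'e \cite{Ortega22} for distributed delays. In \cite{Ortega22}, positive definiteness of $V$ is obtained from the local cubic bound
\begin{equation}\label{cubic}
V(\varphi)\ge c_\alpha\|\varphi(0)\|^3,\qquad \|\varphi\|_h\le\alpha .
\end{equation}
That argument follows Huang \cite{Huang}, who proved such a bound for functionals with prescribed derivative.

Quadratic bounds are known when the problem is modified. One can add weights on the past states, as in the complete type functionals \cite{KZ}, whose best quadratic coefficient is computed in \cite{Scholl}. One can also restrict $\varphi$ by a Razumikhin condition \cite{MZ}. For Huang's functional itself, the state of the art is summarized in \cite[Remark 4.2]{Scholl}: the cubic bound is the only one known, and a quadratic bound has been excluded for a particular equation with a concentrated delay \cite[Example 2.1]{Kharitonov}. We know of no work that decides which systems admit a better bound than \eqref{cubic}, or that finds the exact order for a distributed delay.

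This paper determines how far \eqref{cubic} can be improved for the stabilizable systems with positive definite weights considered in \cite{Ortega22}. If the concentrated term is present, the exponent $3$ is exact, and we give a variational formula for the asymptotic constant. If it is absent, the bound can be improved for each individual system, although it becomes quadratic only when there is no delay at all. The possible gain is governed by the kernel. For Lipschitz kernels the exponent drops to $5/2$. For H\"older kernels of order $s$ it drops to $2+1/(1+s)$. Both values are optimal for their classes, and no improvement in order is valid for all continuous kernels. The results also cover Huang's functional for exponentially stable systems of this form, which is the case without control.

Several tools are borrowed. Treating the initial history as a forcing term is the idea behind the structural operator \cite{DM}. Cancelling $\varphi(0)$ by a short pulse in the history comes from \cite[Example 2.1]{Kharitonov}. For smooth kernels our reduced problem leads to Landau--Kolmogorov inequalities on the half-line \cite{Gabushin,MI}, whose connection with Fuller's problem \cite{Fuller,ZB} is classical. The use of Rudin--Shapiro signs to build H\"older functions with a flat spectrum is also classical \cite[Chapter I]{Katznelson}.

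Section 2 states the problem and the theorems. Section 3 proves the reduction and treats the extreme exponents and the piecewise smooth kernels. Kernels of low or fractional regularity are the subject of Section 4. The examples of \cite{Ortega22} are revisited in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_k$ for the coordinate vectors, and $\|\varphi\|_h=\sup_{[-h,0]}\|\varphi(\theta)\|$. The Lebesgue norms of a function on its domain are $\|f\|_2$ and $\|f\|_\infty$, and $\|f\|_Q^2=\int f^TQf$. The relation $f\asymp g$ means that $f/g$ stays between two positive constants near $0$, and $f\sim g$ means that $f/g\to1$ there. The letters $c,C$ denote positive constants that may depend on the system and change from line to line.

\section{Preliminaries and Problem Statement}

We work with the system and the performance index
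\begin{gather}
\dot x(t)=Ax(t)+Bx(t-h)+\int_{-h}^0E(\theta)x(t+\theta)\,d\theta+Du(t),\qquad x|_{[-h,0]}=\varphi,\label{sys}\\
J(\varphi,u)=\int_0^\infty\big(x^T(t)Qx(t)+u^T(t)Ru(t)\big)\,dt .\notag
\end{gather}
Here $x(t)\in\R^n$, the kernel $E$ is continuous, $\varphi$ is piecewise continuous, $Q>0$ and $R>0$. Put
\[
q=\lambda_{\min}(Q),\qquad b=\|B\|+\int_{-h}^0\|E(\theta)\|\,d\theta .
\]
The system is delay free exactly when $b=0$.

\emph{Throughout the paper the system is assumed to be stabilizable}: some control
\begin{equation}\label{fb}
u(t)=\Gamma_0x(t)+\int_{-h}^0\Gamma_1(\theta)x(t+\theta)\,d\theta
\end{equation}
with continuous $\Gamma_1$ makes \eqref{sys} exponentially stable. The Bellman functional is $V(\varphi)=\min_{u\in L^2}J(\varphi,u)$. The minimum is attained by a stabilizing linear feedback, and $V$ is a continuous quadratic form of $(\varphi(0),\varphi)\in\R^n\times L^2$ \cite{DMM}. The case $D=0$ is allowed.

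\begin{definition}
The \emph{lower envelope} of $V$ is
\[
\ell(r)=\inf\{V(\varphi):\ \|\varphi\|_h\le1,\ \|\varphi(0)\|=r\},\qquad 0<r\le1 .
\]
\end{definition}

By homogeneity $\ell$ is nondecreasing, and the best lower bound on the ball $\|\varphi\|_h\le\alpha$ is $\alpha^2\ell(\|\varphi(0)\|/\alpha)$. By continuity of $V$, the envelope is the same for continuous, piecewise continuous and bounded measurable initial functions. We use the last class in the proofs.

\medskip
\noindent\textbf{Problem Statement.} Inequality \eqref{cubic} says that $\ell(r)\ge cr^3$, while trivially $\ell(r)\le Cr^2$. We want the true behaviour of $\ell(r)$ as $r\to0$.
\medskip

The answers are stated here and proved in Sections 3 and 4. The first one concerns the two extreme exponents.

\begin{theorem}\label{T1}
\begin{itemize}
\item[i)] If $b=0$, then $\ell(r)\asymp r^2$. If $b>0$, then $\ell(r)/r^2\to0$.
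\item[ii)] If $B\ne0$, then $\ell(r)/r^3$ has a finite positive limit. If $B=0$, then $\ell(r)/r^3\to\infty$.
\end{itemize}
\end{theorem}

\begin{definition}
The \emph{cumulative kernel} is the function on $(-\infty,h]$ given by
\[
N(\tau)=0\quad(\tau<0),\qquad N(\tau)=B+\int_{-h}^{\tau-h}E(\theta)\,d\theta\quad(0\le\tau\le h).
\]
For $\psi\in L^\infty([0,h],\R^n)$ we set
\[
y_\psi(t)=\int_0^hN(\tau-t)\psi(\tau)\,d\tau,\qquad t\ge0 .
\]
This function vanishes for $t\ge h$. The \emph{history} of $\varphi$ is $\psi(\tau)=\varphi(\tau-h)$, $0\le\tau<h$.
\end{definition}

\begin{theorem}\label{T2}
Let $m\ge1$ be an integer. Suppose that the $m$-th distributional derivative of $N$ on $(-\infty,h)$ is a finite matrix measure $\mu$.
\begin{itemize}
\item[i)] If $\mu$ has an atom, then $\ell(r)\asymp r^{2+1/m}$.
\item[ii)] If $\mu=H\delta_0+F(\tau)\,d\tau$ with $H\ne0$ and $F\in L^1(0,h)$, then $\ell(r)\sim c_*r^{2+1/m}$. The constant $c_*\in(0,\infty)$ is
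\begin{equation}\label{cstar}
c_*=\inf\Big\{\int_0^\infty z^TQz\,dt:\ \|z(0)\|=1,\ (-1)^mz^{(m)}=Hv+\gamma,\ \|v\|_\infty\le1,\ \gamma\in\mathcal G\Big\},
\end{equation}
where $\mathcal G=\{\int_0^hF\psi\,d\tau:\ \|\psi\|_\infty\le1,\ y_\psi\equiv0\}$. If $H$ is invertible or $F=0$, then $\mathcal G=\{0\}$.
\end{itemize}
\end{theorem}

Part i) applies, for instance, whenever $b>0$ and $E$ is piecewise polynomial. Then $m-1$ is the order of the first derivative of $N$ that has a jump. Part ii) applies with $m=1$ and $H=B$ to every system with $B\neq0$. It applies with $m=2$ and $H=E(-h)$ when $B=0$, $E$ is absolutely continuous and $E(-h)\ne0$.

\begin{corollary}\label{C1}
Let $Q=qI$.
\begin{itemize}
\item[i)] If $B$ is invertible, or if $B\ne0$ and $E\equiv0$, then $\ell(r)\sim qr^3/(3\|B\|)$.
\item[ii)] If $B=0$, $E$ is absolutely continuous and $E(-h)$ is invertible, then
\[
\ell(r)\sim\frac25\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/4}\frac{q\,r^{5/2}}{\|E(-h)\|^{1/2}} .
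\]
\end{itemize}
\end{corollary}

The exponent $5/2$ does not extend to all purely distributed delays.

\begin{theorem}\label{T3}
Let $B=0$, and let $n$ and $h$ be arbitrary.
\begin{itemize}
\item[i)] If $E$ is H\"older continuous of order $s\in(0,1]$, then $\ell(r)\ge cr^{2+1/(1+s)}$ on $(0,1]$.
\item[ii)] For each $s\in(0,1)$ there is a H\"older kernel of order $s$ with $\ell(r)\asymp r^{2+1/(1+s)}$.
\item[iii)] If $E(\theta)=(\theta+h)^\beta I$ with $\beta\ge0$, then $\ell(r)\asymp r^{2+1/(2+\beta)}$.
\item[iv)] Let $f:(0,1]\to(0,\infty)$ satisfy $f(r)/r^3\to\infty$ as $r\to0$. Then $\liminf_{r\to0}\ell(r)/f(r)=0$ for all $E$ in a dense $G_\delta$ subset of $C([-h,0],\R^{n\times n})$.
\end{itemize}
The kernels in ii)--iv) do not depend on $A,D,Q,R$, and the conclusions hold whenever the resulting system is stabilizable. This is always so if $D=I$.
\end{theorem}

Parts ii) and iii) realize every exponent in $(2,3)$. Part iv) with $f(r)=r^3\log(2/r)$ shows that a generic continuous kernel admits no exponent below $3$.

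All three theorems rest on a comparison between the inverse of the envelope and a simpler quantity:
\begin{align*}
\rho(\eps)&=\sup\{\|\varphi(0)\|:\ \|\varphi\|_h\le1,\ V(\varphi)\le\eps^2\},\\
\sigma(\eps)&=\sup\{\|y_\psi(0)\|:\ \|\psi\|_\infty\le1,\ \|y_\psi\|_Q\le\eps\}.
\end{align*}

\begin{theorem}\label{T4}
If $b>0$, then $\rho(\eps)\sim\sigma(\eps)$ as $\eps\to0$.
\end{theorem}

The function $\sigma$ does not involve $A$, $D$ or $R$, and no Riccati equation is needed to define it.

\section{Main results}

We first separate the effect of the history from the rest of the dynamics. For a function $x$ on $[0,\infty)$, \emph{extended by zero to negative times}, let
\[
(Lx)(t)=Ax(t)+Bx(t-h)+\int_{-h}^0E(\theta)x(t+\theta)\,d\theta .
\]
Then $\|Lx\|_2\le(\|A\|+b)\|x\|_2$. If $\psi$ is the history of $\varphi$, differentiation gives
\[
-\dot y_\psi(t)=B\varphi(t-h)+\int_{-h}^{-t}E(\theta)\varphi(t+\theta)\,d\theta\qquad\text{for almost all }t\in(0,h).
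\]
Hence $\|\dot y_\psi\|_\infty\le b\|\varphi\|_h$, and \eqref{sys} is equivalent to
\begin{equation}\label{split}
\dot x+\dot y_\psi=Lx+Du\quad(t>0),\qquad x(0)=\varphi(0).
\end{equation}
By the Cauchy--Schwarz inequality, every trajectory of finite cost $J$ satisfies
\begin{equation}\label{Lam}
\|Lx+Du\|_2\le\Lambda\sqrt{J/q},\qquad \Lambda=\Big((\|A\|+b)^2+\frac{q\|D\|^2}{\lambda_{\min}(R)}\Big)^{1/2}.
\end{equation}
This already yields \eqref{cubic} with an explicit constant that contains no exponential factor.

\begin{proposition}\label{P1}
If $\varphi(0)\ne0$, then
\[
V(\varphi)\ge\frac{q\,\|\varphi(0)\|^3}{3\,(b\|\varphi\|_h+\Lambda\|\varphi(0)\|)} .
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $(x,u)$ be optimal and $r=\|\varphi(0)\|$. Both $x$ and $\dot x$ are square integrable, so $x(t)\to0$. Let $t_0$ be the last time at which $\|x\|=r$. Then $\|x\|\le r$ after $t_0$, and \eqref{split}, \eqref{Lam} give
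\[
r^3\le3\int_{t_0}^\infty\|x\|^2\|\dot x\|\,dt\le3b\|\varphi\|_h\|x\|_2^2+3r\|x\|_2\|Lx+Du\|_2\le\frac3q\big(b\|\varphi\|_h+\Lambda r\big)V(\varphi).\qedhere
\]
\end{proof}

Next we construct initial functions of small cost. Let $\varphi_\psi$ be the initial function with history $\psi$ and with $\varphi_\psi(0)=-y_\psi(0)$.

\begin{proposition}\label{P2}
There are a compact linear operator $\mathcal S:L^2(0,h)\to L^2(0,\infty)$ and a constant $C_1$ such that, for all bounded $\psi$,
\begin{equation}\label{up}
\sqrt{V(\varphi_\psi)}\le\|y_\psi\|_Q+C_1\|\mathcal Sy_\psi\|_2 .
\end{equation}
Consequently
\begin{equation}\label{crude}
\ell(r)\le C\|y_\psi\|_2^2\qquad\text{whenever }\|\psi\|_\infty\le1\text{ and }0<r\le\min\{1,\|y_\psi(0)\|\}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $K$ be the fundamental matrix of the closed loop \eqref{sys}, \eqref{fb}, with $K=0$ at negative times. For $y\in L^2(0,h)$, extended by zero, $Ly$ is supported in $[0,2h]$. Define
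\[
(\mathcal Sy)(t)=-\int_0^{2h}K(t-a)(Ly)(a)\,da .
\]
Since $K$ decays exponentially, $K(t-a)$ is square integrable on $(0,\infty)\times(0,2h)$. So $\mathcal S$ is compact.

Take $y=y_\psi$ and $p=\mathcal Sy$. Let $u$ be the right-hand side of \eqref{fb} evaluated on $p$, extended by zero. Then $\|u\|_2\le C\|p\|_2$. By variation of constants, $\dot p=Lp+Du-Ly$ and $p(0)=0$. Thus $x=p-y$ solves \eqref{split} with initial function $\varphi_\psi$. The triangle inequality for $\sqrt J$ gives \eqref{up}. Multiplying $\varphi_\psi$ by $r/\|y_\psi(0)\|\le1$ gives \eqref{crude}.
\end{proof}

To estimate $\sigma$, put $\nabla_tN(\tau)=N(\tau)-N(\tau-t)$ and
\[
\Omega_k(T)=\sup_{0<t\le T}\int_0^h\|\nabla_t^kN(\tau)\|\,d\tau .
\]
If the $k$-th derivative of $N$ is a measure $\mu$ of total variation $\|\mu\|$, then $\nabla_t^kN$ is the convolution of $\mu$ with $k$ copies of the indicator function of $[0,t]$. Hence
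\begin{equation}\label{Om}
\Omega_k(T)\le\|\mu\|T^k;\qquad\text{in particular }\ \Omega_1(T)\le bT .
\end{equation}

\begin{proposition}\label{P3}
For all integers $k\ge1$ and all $T,\eps>0$,
\begin{equation}\label{diff}
\sigma(\eps)\le\Omega_k(T)+\frac{2^k\eps}{\sqrt{qT}} .
\end{equation}
In particular $\sigma(\eps)\to0$ as $\eps\to0$. If $b>0$, then $\sigma(\eps)/\eps\to\infty$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P3}]
We have $\sum_{i=0}^k(-1)^i\binom kiy_\psi(it)=\int_0^h\nabla_t^kN(\tau)\psi(\tau)\,d\tau$. Isolate the term $i=0$, average over $t\in(0,T)$, and use $T^{-1}\int_0^T\|y_\psi(it)\|\,dt\le T^{-1/2}\|y_\psi\|_2$ for $i\ge1$. This proves \eqref{diff}. The choice $k=1$, $T=\eps^{2/3}$ shows that $\sigma(\eps)\to0$.

Let $b>0$. Then $\tau_0=\inf\{\tau:N(\tau)\ne0\}$ lies in $[0,h)$. For $0<T<h-\tau_0$, the number $M=\int_{\tau_0}^{\tau_0+T}\|N\|\,d\tau$ is positive, and some entry satisfies $\int_{\tau_0}^{\tau_0+T}|N_{ij}|\,d\tau\ge M/n^2$. Take $\psi=\operatorname{sign}(N_{ij})e_j$ on $[\tau_0,\tau_0+T]$ and $\psi=0$ elsewhere. Then $\|y_\psi(0)\|\ge M/n^2$. Since $N$ vanishes to the left of $\tau_0$, we have $\|y_\psi\|_\infty\le M$ and $y_\psi(t)=0$ for $t\ge T$. Small multiples of $\psi$ therefore give
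\[
\liminf_{\eps\to0}\frac{\sigma(\eps)}\eps\ge\frac{\|y_\psi(0)\|}{\|y_\psi\|_Q}\ge\frac1{n^2\sqrt{\|Q\|T}} .
\]
Now let $T\to0$.
\end{proof}

The idea of the next proof is that $V$ differs from $\|y_\psi\|_Q^2$ by compact terms. These can be almost removed by changing $\psi$ by $O(\eps)$, which is negligible in comparison with $\sigma(\eps)$.

\begin{proof}[Proof of Theorem \ref{T4}]
Give $L^2(0,h)$ the norm $\|\cdot\|_Q$. Let $Y=\{y_\psi:\psi\in L^\infty\}$, and let $P$ be the orthogonal projection onto the closure of $Y$. Fix $\eta>0$.

\emph{Upper estimate of $\rho$.} Let $\|\varphi\|_h\le1$ and $V(\varphi)\le\eps^2$. Let $\psi$ be the history of $\varphi$, let $x$ be the optimal trajectory, and put $p=x+y_\psi$. By \eqref{split} and \eqref{Lam}, $\|\dot p\|_2\le C\eps$. On $[h,h+1]$ we have $p=x$, so $\|p\|\le\eps/\sqrt q$ at some point there. Hence $\|p\|\le C\eps$ on $[0,h]$. By the Arzel\`a--Ascoli theorem, the restriction of $p/\eps$ to $[0,h]$ lies in a compact set $\mathcal K\subset L^2(0,h)$ independent of $\varphi$ and $\eps$.

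Choose finitely many bounded functions $\psi_i$ such that each point of $P\mathcal K$ is within $\eta$ of some $y_{\psi_i}$. Take the index $i$ that corresponds to $Pp/\eps$, and put $\psi'=\psi-\eps\psi_i$. Since $y_\psi=Py_\psi=Pp-Px$ on $[0,h]$,
\[
\|y_{\psi'}\|_Q\le\|Px\|_Q+\|Pp-\eps y_{\psi_i}\|_Q\le(1+\eta)\eps .
\]
Also $\|\psi'\|_\infty\le1+\eta$ for small $\eps$, uniformly in $\varphi$. So $\|y_{\psi'}(0)\|\le(1+\eta)\sigma(\eps)$. From $\varphi(0)=p(0)-y_{\psi'}(0)-\eps y_{\psi_i}(0)$ we obtain
\begin{equation}\label{r1}
\rho(\eps)\le(1+\eta)\sigma(\eps)+C_\eta\eps .
\end{equation}

\emph{Lower estimate of $\rho$.} Take increasing finite-dimensional subspaces of $Y$ whose union is dense in $Y$. Their orthogonal projections converge strongly to $P$. Since $\mathcal S$ is compact, one of these projections, $P_0$, satisfies $C_1\|\mathcal S(P-P_0)\|\le\eta$.

Let $\|\psi\|_\infty\le1$ and $\|y_\psi\|_Q\le\eps$. Expanding in a fixed basis of the range of $P_0$, we can write $P_0y_\psi=y_{\tilde\psi}$ with $\|\tilde\psi\|_\infty\le C_\eta\eps$. For $\psi'=\psi-\tilde\psi$ we have $y_{\psi'}=(P-P_0)y_\psi$, so \eqref{up} gives $\sqrt{V(\varphi_{\psi'})}\le(1+\eta)\eps$. Moreover $\|y_{\psi'}(0)-y_\psi(0)\|\le C_\eta\eps$. As $\sigma(\eps)\to0$, we get $\|\varphi_{\psi'}\|_h\le1+\eta$ for small $\eps$, uniformly in $\psi$. Testing $\rho$ with $\varphi_{\psi'}/(1+\eta)$ yields
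\begin{equation}\label{r2}
(1+\eta)\rho(\eps)\ge\sigma(\eps)-C_\eta\eps .
\end{equation}
Divide \eqref{r1} and \eqref{r2} by $\sigma(\eps)$, let $\eps\to0$ using Proposition \ref{P3}, and then let $\eta\to0$.
\end{proof}

\begin{corollary}\label{C2}
Let $b>0$, and let $\kappa>0$ and $m\ge1$ be real numbers.
\begin{itemize}
\item[i)] $\displaystyle\liminf_{\eps\to0}\frac{\eps^2}{\sigma(\eps)^\kappa}\le\liminf_{r\to0}\frac{\ell(r)}{r^\kappa}\le\limsup_{r\to0}\frac{\ell(r)}{r^\kappa}\le\limsup_{\eps\to0}\frac{\eps^2}{\sigma(\eps)^\kappa}$.
\item[ii)] If $\Omega_k(T)=O(T^m)$ as $T\to0$ for some $k$, then $\ell(r)\ge cr^{2+1/m}$ on $(0,1]$.
\item[iii)] Suppose that for each small $T=2^{-j}$ there is $\psi$ with
\begin{equation}\label{test}
\|\psi\|_\infty\le1,\qquad\|y_\psi(0)\|\ge cT^m,\qquad\|y_\psi\|_2^2\le CT^{2m+1}.
\end{equation}
Then $\ell(r)=O(r^{2+1/m})$.
\end{itemize}
\end{corollary}

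\begin{proof}[Proof of Corollary \ref{C2}]
i) By Theorem \ref{T4} we may replace $\sigma$ by $\rho$. If $\rho(\eps)<r$, then $\ell(r)\ge\eps^2$. If $\rho(\eps)>r$, then $\ell(r)\le\eps^2$. Apply this with $\eps^2=ar^\kappa$, where $a>0$ is smaller than the leftmost limit or larger than the rightmost one.

ii) With $T=\eps^{2/(2m+1)}$, inequality \eqref{diff} gives $\sigma(\eps)^{2+1/m}\le C\eps^2$. Use i) and the monotonicity of $\ell$.

iii) Apply \eqref{crude} with the smallest $T=2^{-j}$ for which $cT^m\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In both parts $\mu\neq0$, so $b>0$. Extend $\psi$ by zero beyond $h$. Since $N$ is the $m$-fold primitive of $\mu$ that vanishes on $(-\infty,0)$, Fubini's theorem gives, for $t\ge0$,
\begin{equation}\label{rep}
y_\psi(t)=\int_{[0,h)}\mu(da)\,\Psi(t+a),\qquad\Psi(t)=\int_t^\infty\frac{(\tau-t)^{m-1}}{(m-1)!}\psi(\tau)\,d\tau .
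\end{equation}

i) The lower bound follows from \eqref{Om} and Corollary \ref{C2} ii). For the upper bound, take $\tau_0\in[0,h)$ and a unit vector $e$ with $\mu(\{\tau_0\})e\ne0$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)\ne0$ and $|\zeta^{(m)}|\le1$. For $T<h-\tau_0$ let $\psi(\tau)=(-1)^m\zeta^{(m)}((\tau-\tau_0)/T)e$. Then $\Psi(t)=T^m\zeta((t-\tau_0)/T)e$. Minkowski's inequality and dominated convergence in \eqref{rep} give
\[
\|y_\psi\|_2\le T^{m+1/2}\|\mu\|\,\|\zeta\|_2,\qquad T^{-m}y_\psi(0)\to\zeta(0)\mu(\{\tau_0\})e\ne0 .
\]
So \eqref{test} holds.

ii) Put $\kappa=2+1/m$ and extend $F$ by zero. By \eqref{rep},
\begin{equation}\label{ode}
(-1)^my_\psi^{(m)}=H\psi+g_\psi\quad\text{a.e.},\qquad g_\psi(t)=\int_0^hF(\tau-t)\psi(\tau)\,d\tau .
\end{equation}
Translation is continuous in $L^1$, so the functions $g_\psi$ with $\|\psi\|_\infty\le1$ are uniformly bounded and equicontinuous. If $y_\psi\equiv0$ and $H$ is invertible, then \eqref{ode} is a homogeneous Volterra equation of the second kind with integrable kernel, and $\psi=0$. Thus $\mathcal G=\{0\}$ in that case, and trivially also when $F=0$. By part i) and Corollary \ref{C2} i), it remains to show that $\eps^2/\sigma(\eps)^\kappa\to c_*$.

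\emph{Step 1: the lower limit is at least $c_*$.} Call this lower limit $c_0$. It is finite by part i) and Corollary \ref{C2} i). Choose $\eps_i\to0$ and $\psi_i$ with $\|\psi_i\|_\infty\le1$ and $\|y_{\psi_i}\|_Q\le\eps_i$, such that $r_i=\|y_{\psi_i}(0)\|$ satisfies $\eps_i^2/r_i^\kappa\to c_0$. Put $T_i=r_i^{1/m}$, which tends to $0$, and $z_i(t)=y_{\psi_i}(T_it)/r_i$. Then
\[
\|z_i(0)\|=1,\qquad\|z_i\|_Q^2\le\eps_i^2/r_i^\kappa,\qquad(-1)^mz_i^{(m)}(t)=H\psi_i(T_it)+g_{\psi_i}(T_it).
\]
By Taylor's formula, bounds on $\|z_i\|_2$ and $\|z_i^{(m)}\|_\infty$ bound all derivatives of order less than $m$. Pass to a subsequence along which $z_i\to z$ locally uniformly, while $\psi_i(T_i\,\cdot)\to v$ and $\psi_i\to\psi_\infty$ in the weak$^*$ topology of $L^\infty$. Both weak$^*$ limits have norm at most $1$.

We have $y_{\psi_i}\to y_{\psi_\infty}$ pointwise, so $y_{\psi_\infty}\equiv0$. Hence $g_{\psi_i}(0)\to\gamma=g_{\psi_\infty}(0)\in\mathcal G$. By equicontinuity, $g_{\psi_i}(T_it)\to\gamma$ locally uniformly. Thus $(z,v,\gamma)$ is feasible in \eqref{cstar}, and Fatou's lemma gives $c_*\le c_0$.

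\emph{Step 2: truncation.} Let $(z,v,\gamma)$ be feasible with $\|z\|_Q<\infty$, and fix $\eta>0$. Write $\gamma=g_{\psi_0}(0)$, where $\|\psi_0\|_\infty\le1$ and $y_{\psi_0}\equiv0$. By \eqref{ode}, outside a null set,
\begin{equation}\label{null}
H\psi_0(t)=-g_{\psi_0}(t)\to-\gamma\qquad(t\to0).
\end{equation}
So $\gamma=-Hv_0$ for a vector with $\|v_0\|\le1$. The component of $z$ orthogonal to the range of $H$ is then a square integrable polynomial, and it vanishes. By Taylor's formula the translates $z(t+\cdot)$ are relatively compact in $C^{m-1}[0,1]$. They tend to $0$ in $L^2(0,1)$ as $t\to\infty$, so $z^{(k)}(t)\to0$ for $k<m$.

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $t_1>1$ put $\chi(t)=\chi_0(t-t_1)$ and $\tilde z=\chi z$. By the Leibniz rule,
\[
(-1)^m\tilde z^{(m)}=H\tilde v+\gamma,\qquad\tilde v=\chi v+(1-\chi)v_0+v_1,
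\]
where $Hv_1$ collects the terms with derivatives of $\chi$, and $v_1$ can be chosen with $\|v_1\|_\infty\to0$ as $t_1\to\infty$. Fix $t_1$ so large that $\|\tilde v\|_\infty\le1+\eta$. Note that $\|\tilde z(0)\|=1$ and $\|\tilde z\|_Q\le\|z\|_Q$.

\emph{Step 3: the upper limit is at most $c_*$.} For small $T$ let $\psi(\tau)=\tilde v(\tau/T)$ on $[0,Tt_1]$ and $\psi=\psi_0$ on $(Tt_1,h]$. Then $y_\psi=y_{\psi-\psi_0}$ vanishes after $Tt_1$. We have $N(\tau)=\tau^{m-1}(H+o(1))/(m-1)!$ as $\tau\downarrow0$. Together with \eqref{null}, this gives, uniformly in $t\in[0,t_1]$,
\begin{align*}
y_\psi(Tt)&=T\int_t^{t_1}N(T(a-t))\big(\tilde v(a)-\psi_0(Ta)\big)\,da\\
&=T^m\Big(\int_t^{t_1}\frac{(a-t)^{m-1}}{(m-1)!}\big(H\tilde v(a)+\gamma\big)\,da+o(1)\Big)=T^m\big(\tilde z(t)+o(1)\big).
\end{align*}
Given a small $\eps$, define $T$ by $\eps^2=T^{2m+1}\|z\|_Q^2$. Then $\psi/(1+\eta)$ satisfies the constraints in the definition of $\sigma(\eps)$, so $\sigma(\eps)\ge T^m(1+o(1))/(1+\eta)$. Hence $\limsup\eps^2/\sigma(\eps)^\kappa\le(1+\eta)^\kappa\|z\|_Q^2$. Let $\eta\to0$ and take the infimum over $z$.
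\end{proof}

For the explicit constant we use the solution of Fuller's problem.

\begin{theorem}[Fuller \cite{Fuller}, Wonham \cite{Wonham}; see also \cite{ZB}]\label{TF}
Let $\mathcal F(z_1,z_2)$ be the infimum of $\int_0^\infty\zeta^2dt$ over scalar functions with $\zeta(0)=z_1$, $\dot\zeta(0)=z_2$ and $|\ddot\zeta|\le1$. Then $\mathcal F$ is continuously differentiable and satisfies $z_1^2+z_2\partial_1\mathcal F-|\partial_2\mathcal F|=0$. Moreover $\partial_2\mathcal F=0$ on the switching curve $z_1+\xi z_2|z_2|=0$, where $\xi=((\sqrt{33}-1)/24)^{1/2}$.
\end{theorem}

\begin{proof}[Proof of Corollary \ref{C1}]
In all the cases Theorem \ref{T2} ii) applies with $\mathcal G=\{0\}$. Let $k_m$ be the infimum of $\int_0^\infty\zeta^2dt$ over scalar functions with $\zeta(0)=1$ and $|\zeta^{(m)}|\le1$. We claim that $c_*=qk_m\|H\|^{-1/m}$. For ``$\ge$'', project a feasible $z$ on $z(0)$ and rescale time. For ``$\le$'', take $z(t)=\zeta(\|H\|^{1/m}t)He/\|H\|$, where $e$ is a unit vector with $\|He\|=\|H\|$.

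For $m=1$ the minimizer is $\max\{1-t,0\}$, so $k_1=1/3$. For $m=2$, the function $\mathcal F(1,\cdot)$ is convex, so by Theorem \ref{TF} it is minimal at $z_2=-\xi^{-1/2}$. At that point the Bellman equation gives $\partial_1\mathcal F=\xi^{1/2}$. The scaling $\mathcal F(\lambda^2z_1,\lambda z_2)=\lambda^5\mathcal F(z_1,z_2)$ implies $5\mathcal F=2z_1\partial_1\mathcal F+z_2\partial_2\mathcal F$. Therefore $k_2=\frac25\xi^{1/2}\approx0.2667$.
\end{proof}

\begin{remark}
The set $\mathcal G$ cannot be dropped from \eqref{cstar}. Take $n=2$, $h=\pi/2$, $A=-4I$, $D=0$, $Q=I$ and $B=e_1e_1^T$. With $E\equiv0$ we have $c_*=1/3$. With $E\equiv e_1e_2^T$, the history $\psi(\tau)=(-\cos\tau,\sin\tau)^T$ gives $y_\psi\equiv0$ and shows that $e_1\in\mathcal G$. Then $z=\max\{1-2t,0\}e_1$ is feasible. Every feasible $z$ has $\|\dot z\|\le2$ by \eqref{null}, so $c_*=1/6$. A distributed term can thus halve the cubic constant.
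\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
If $b=0$, Proposition \ref{P1} gives $\ell(r)\asymp r^2$, which settles both parts in that case. Let $b>0$. Part i) follows from Proposition \ref{P3} and Corollary \ref{C2} i) with $\kappa=2$. For $B\ne0$, part ii) is Theorem \ref{T2} ii) with $m=1$.

Let $B=0$, and let $\omega_E$ be the modulus of continuity of $E$. We have
\[
\nabla_t^2N(\tau)=\int_{\tau-t}^\tau\big(N'(a)-N'(a-t)\big)\,da .
\]
Its norm is at most $t\,\omega_E(t)$ if $\tau\ge2t$, and at most $2t\|E\|_\infty$ otherwise. Hence
\begin{equation}\label{Om2}
\Omega_2(T)\le hT\omega_E(T)+4\|E\|_\infty T^2=o(T).
\end{equation}
For any fixed $M>0$, inequality \eqref{diff} with $k=2$ and $T=M\eps^{2/3}$ gives $\limsup\sigma(\eps)/\eps^{2/3}\le4/\sqrt{qM}$. Thus $\eps^2/\sigma(\eps)^3\to\infty$, and Corollary \ref{C2} i) applies with $\kappa=3$.
\end{proof}

\section{Lower and upper bounds for kernels of low or fractional regularity}

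When $B=0$, a pulse of length $T$ at the old end of the history gives only $y_\psi(0)=O(T^2)$. To reach exponents above $5/2$ we use histories that are spread over a fixed part of the delay interval. They are matched to the oscillations of the kernel, so that the contributions add up at $t=0$ while $\|y_\psi\|_2$ stays small.

Two published facts are needed.
\begin{itemize}
\item[a)] (Rudin--Shapiro \cite{Rudin}.) There are signs $\epsilon_k=\pm1$ such that $|\sum_{k=0}^{2^j-1}\epsilon_ke^{\mathrm ik\omega}|\le2^{(j+1)/2}$ for all $j\ge0$ and all real $\omega$.
\item[b)] (Daubechies \cite{Daubechies}.) There is a real function $w\in C^3(\R)$, supported in an interval $[0,d]$, whose moments of orders $0,1,2$ vanish and for which the functions $2^{j/2}w(2^j\tau-k)$, $j,k\in\mathbb Z$, are orthonormal.
\end{itemize}
By b), the Fourier transform satisfies $|\widehat w|\le C\Phi$, where $\Phi(\omega)=\min\{|\omega|^3,|\omega|^{-3}\}$. Put $\lambda=(d+1)/h$ and
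\[
W_j(\tau)=\sum_{k=0}^{2^j-1}\epsilon_k\,w(2^j\lambda\tau-k),\qquad j\ge0 .
\]
Each $W_j$ is supported in $[0,h]$, and at most $d+1$ summands are nonzero at any point. With constants independent of $j$, we therefore have
\begin{gather}
\|W_j^{(k)}\|_\infty\le C_0\,2^{kj}\quad(k=0,1,2),\qquad\int W_iW_j\,d\tau=\delta_{ij}/\lambda,\label{W1}\\
|\widehat W_j(\omega)|\le C\,2^{-j/2}\Phi(2^{-j}\omega).\label{W2}
\end{gather}
Estimate \eqref{W2} follows from a). The test histories are $\psi_j=W_je_1/C_0$, so that $\|\psi_j\|_\infty\le1$.

\begin{proof}[Proof of Theorem \ref{T3}]
If $D=I$, the system is stabilized by $\Gamma_0=-A-I$ and $\Gamma_1=-E$.

i) If $E\equiv0$, use Theorem \ref{T1} i). Otherwise \eqref{Om2} gives $\Omega_2(T)=O(T^{1+s})$, and Corollary \ref{C2} ii) applies.

ii) Define
\[
\nu=\sum_{j\ge0}2^{-j(1+s)}W_j,\qquad E(\theta)=\nu'(\theta+h)I .
\]
By \eqref{W1} the series converges in $C^1$, and
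\[
|\nu'(\tau)-\nu'(\tau')|\le C\sum_{j\ge0}2^{-js}\min\{1,2^j|\tau-\tau'|\}\le C|\tau-\tau'|^s .
\]
So $E$ is H\"older of order $s$. Since $\nu$ is supported in $[0,h]$, the cumulative kernel is $N=\nu I$. By \eqref{W2}, for $\omega\ne0$,
\[
|\widehat\nu(\omega)|\le C|\omega|^{-3/2-s}\sum_{j\ge0}|2^{-j}\omega|^{3/2+s}\Phi(2^{-j}\omega)\le C|\omega|^{-3/2-s}.
\]
The last sum is bounded by two geometric series, because $0<3/2+s<3$.

Orthogonality gives $y_{\psi_j}(0)=2^{-j(1+s)}e_1/(\lambda C_0)$. The function $y_{\psi_j}$ is the restriction to $t\ge0$ of the correlation of $\nu$ and $\psi_j$ on $\R$. By Plancherel's theorem,
\[
\|y_{\psi_j}\|_2^2\le C\int_\R|\omega|^{-3-2s}\,2^{-j}\Phi(2^{-j}\omega)^2\,d\omega=C\,2^{-j(3+2s)}\int_\R|\omega|^{-3-2s}\Phi(\omega)^2\,d\omega ,
\]
and the last integral is finite. This is \eqref{test} with $T=2^{-j}$ and $m=1+s$. Corollary \ref{C2} iii) and part i) give the claim.

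iii) Put $m=2+\beta$ and $\tau_+=\max\{\tau,0\}$, so that $N(\tau)=\tau_+^{m-1}I/(m-1)$. For an integer $k>m$, scaling gives
\[
\Omega_k(T)\le CT^m\int_0^\infty|\nabla_1^k\tau_+^{m-1}|\,d\tau .
\]
The integral converges, since the integrand is $O(\tau^{m-1-k})$ at infinity. On the other hand, the history equal to $e_1$ on $[0,T]$ and to $0$ elsewhere has $y_\psi(t)=(T-t)_+^me_1/(m(m-1))$, which satisfies \eqref{test}. Apply Corollary \ref{C2} ii) and iii).

iv) Let $\mathcal U_k$ be the set of kernels for which there exist $r\in(0,1/k)$ and $\psi$ with
\[
\|\psi\|_\infty\le1,\qquad\|y_\psi(0)\|>r,\qquad\|y_\psi\|_2^2<f(r)/k .
\]
For fixed $\psi$, the function $y_\psi$ depends continuously on $E$ in the uniform norm, so $\mathcal U_k$ is open. By \eqref{crude}, every stabilizable system with $E\in\bigcap_k\mathcal U_k$ has $\liminf\ell(r)/f(r)=0$. By Baire's theorem it suffices to prove that each $\mathcal U_k$ is dense.

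Take a polynomial kernel $E_0$ and a number $a>0$, and let
\[
E_j(\theta)=E_0(\theta)+a2^{-j}W_j'(\theta+h)I,\qquad j\ge1 .
\]
Then $\|E_j-E_0\|_\infty\le C_0a$. For the kernel $E_j$ write $y_{\psi_j}=y^0+y^1$, according to the two summands.

Formula \eqref{rep} holds for $E_0$ with $m=2$. The second primitive of $w$ is supported in $[0,d]$, because the moments of orders $0$ and $1$ vanish. So the function $\Psi$ that corresponds to $\psi_j$ is $O(4^{-j})$ uniformly, and $\|y^0\|_\infty=O(4^{-j})$. For the second summand, \eqref{W1}, \eqref{W2} and Plancherel's theorem give
\[
y^1(0)=\frac{a2^{-j}}{\lambda C_0}e_1,\qquad\|y^1\|_2\le a2^{-j}\|\widehat W_j\|_\infty\|\psi_j\|_2=O(2^{-3j/2}).
\]
Put $r_j=a2^{-j}/(2\lambda C_0)$. For large $j$ we get $\|y_{\psi_j}(0)\|>r_j$ and $\|y_{\psi_j}\|_2^2\le Cr_j^3<f(r_j)/k$, with $C$ independent of $j$. Thus $E_j\in\mathcal U_k$ for large $j$. Since polynomials are dense and $a$ is arbitrary, $\mathcal U_k$ is dense.
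\end{proof}

\begin{remark}
The H\"older order determines the worst exponent of a class, but not the exponent of each kernel in it. For $0<s<1$, the kernel $(\theta+h)^sI$ has H\"older order exactly $s$ and exponent $2+1/(2+s)<5/2$. The kernel in part ii) has exponent $2+1/(1+s)>5/2$.
\end{remark}

\section{Numerical example}

The example in \cite[Section 5]{Ortega22}, attributed there to \cite{Ross71}, has $h=1$, $E\equiv0$, $Q=\operatorname{diag}\{1,10,1,100\}$, $R=I$, $D=[e_1\ e_2]$ and
\[
A=\begin{bmatrix}-4.93&-1.01&0&0\\-3.2&-5.3&-12.8&0\\6.4&0.347&-32.5&-1.04\\0&0.833&11&-3.96\end{bmatrix},\qquad
B=\begin{bmatrix}1.92&0&0&0\\0&1.92&-12.8&0\\6.4&0.347&-32.5&-1.04\\0&0.833&11&-3.96\end{bmatrix}.
\]
We use the matrices as printed in \cite{Ortega22}. The coefficient reported there for \eqref{cubic}, with $\alpha=0.1$, is $7.6206\times10^{-23}$.

The Frobenius norms give $\|A\|\le38.3$ and $b\le37.6$, so $\Lambda\le76$. Proposition \ref{P1} yields
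\[
V(\varphi)\ge0.029\,\|\varphi(0)\|^3,\qquad\|\varphi\|_h\le0.1 .
\]
The computation in \cite{Ortega22} takes $\|B\|=1.92$; with that value our bound would only be larger.

In the other direction, put $a=\|Be_1\|>6.68$. The function $z(t)=(1-at)_+Be_1/a$ is feasible in \eqref{cstar} and has cost $1/(3a)<0.05$. Since $\alpha^2\ell(r/\alpha)\sim c_*r^3/\alpha$, no coefficient above $0.5$ is valid. The best coefficient therefore lies in $[0.029,\,0.5]$. Our bound gains twenty orders of magnitude and is within a factor $18$ of the optimum.

The temperature model in \cite[Section 6]{Ortega22} is scalar and stable, with $A=-0.046502$, $B=0.044844$ and $h=4$. Corollary \ref{C1} gives $\ell(r)\sim c_*r^3$ with $c_*\approx7.43\,Q$. If the same recirculation gain is spread uniformly over the delay interval, so that $B=0$ and $E\equiv0.011211$, then $\ell(r)\sim c_*r^{5/2}$ with $c_*\approx2.52\,Q$.

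\section{Conclusions}

For stabilizable systems of the form \eqref{sys} with positive definite weights, the cubic lower bound of the Bellman functional has the exact order precisely when a concentrated delay is present. A quadratic bound holds precisely when there is no delay. Purely distributed delays fill the whole range between these exponents. For them, the best exponent over the H\"older class of order $s\in(0,1]$ is $2+1/(1+s)$, and over the class of continuous kernels it remains $3$.

For an arbitrary continuous kernel, Theorem \ref{T4} reduces the question to an extremal problem for a convolution, but we do not have a closed formula for its value. Semidefinite state weights and neutral systems are not covered.

\end{document}
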